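# A Globally Convergent Navigation Observer for Generic Motions Using a Biased IMU and Partial Position Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of position, velocity, attitude, gyro bias and accelerometer bias from an inertial measurement unit (IMU) and partial position information. The specific force and angular velocity are bounded, and the biases are constant with known bounds. The position output is linear, continuous or sampled, and only has to be persistently exciting. No magnetometer is needed. We propose a finite-dimensional hybrid observer that periodically solves an optimization problem of fixed size. It is globally exponentially stable, and robust to noise, along an open and dense set of motions. Without noise, it also converges almost surely along any motion perturbed by an arbitrarily small random dither. The excitation condition is necessary for uniform robust stability. For bounded trajectories, the convergence results extend to a single bearing, provided the vehicle stays away from the camera, and to a single range with a magnetometer. A counterexample shows that some motions must be excluded, even under the hypotheses of the semi-global theorem of Berkane, Tayebi and de Marco.

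## 1 Introduction

### 1.1 Motivation

An IMU lets a vehicle propagate its position, velocity and attitude, but the result drifts unless position information is supplied. That information is often incomplete: few anchors are in range, one camera sees the vehicle, or scalar readings arrive one at a time. Moreover, both inertial sensors are biased, and magnetometers are easily disturbed. This paper asks how much position information is needed to recover all fifteen states from an arbitrary initial estimate.

### 1.2 Prior Works

The closest work is (Berkane et al., 2021). It combines a biased gyro, an unbiased accelerometer, a magnetometer and an output $C_p(t)p$. Its main theorem asserts semi-global exponential stability at high gain when $C_p$ is persistently exciting and the specific force is uniformly non-collinear with the magnetic field. Navigation with a single range is left open there.

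Stronger stability is known in more restricted settings. With full position measurements and a magnetometer, Grip et al. (2015) obtain global exponential stability with gyro bias estimation. With full position measurements and an unbiased IMU, van Goor et al. (2023) obtain almost-global stability without a magnetometer. Sifour et al. (2025) obtain almost-global stability from a single range, a magnetometer and an unbiased IMU. The survey (Berkane, 2026) also covers filters that handle both biases by linearization. Global observability with both biases is analyzed for full position measurements in (Tang et al., 2009).

For general systems, moving horizon estimators are robustly stable under incremental detectability (Schiller and Müller, 2023), a property that must be established separately. Dimension counts giving generic observability go back to Aeyels (1981), and generic inputs were studied by Sussmann (1979). Those results concern smooth or analytic systems and give no margin that is uniform over an infinite horizon.

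### 1.3 Contributions and Paper Organization

We keep the excitation condition of (Berkane et al., 2021), remove the magnetometer, add the accelerometer bias and allow sampled outputs. For bounded specific force and angular velocity, and constant biases with known bounds, we prove the following.

1. Excitation of the sensor alone gives global exponential stability along an open and dense set of motions. It is necessary for a uniform robust bound.
2. Without noise, an arbitrarily small random dither gives almost sure global convergence along every motion. The law of the dither need not be adapted to the motion.
3. For bounded trajectories, both convergence results hold with one bearing, away from the camera, and with one range and a non-vertical magnetic field.
4. The earlier theorem, as stated in arXiv:2006.14056, fails for some motions when $C_p$ is rank deficient. In the full-rank case, to which its proof applies, our observer is globally exponentially stable along every motion that it admits.

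The main new ingredient is the observability result, Lemma 2. The observer builds on existing ideas: preintegration with bias Jacobians (Lupton and Sukkarieh, 2012; Forster et al., 2017), moving horizon estimation, and supervisory sampling of a parameter set (Chong et al., 2015).

Section 2 fixes the notation and Section 3 states the problem. Section 4 presents the observer, the main theorem and the observability analysis. Section 5 discusses implementation and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb B_c$ for the closed ball of radius $c$ in $\mathbb R^3$, and $e_1,e_2,e_3$ for the canonical basis. We set $[x]_\times y=x\times y$ and, for $x\ne0$, $\Pi(x)=I-xx^\top/\|x\|^2$. Given a measure $\nu$ and a closed interval $\mathcal I$, let $\|f\|_{\mathcal I}^2=\int_{\mathcal I}\|f\|^2d\nu$. We use the following dimension count.

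**Lemma 1.** Let $\Theta\subset\mathbb R^a$ be open. Let $f_i(\theta,\cdot)$, $i=1,\dots,n$, be polynomials on $\mathbb R^3$ of bounded degree, with coefficients that are $C^1$ in $\theta\in\Theta$. Let $(x_1,\dots,x_n)=A(\theta)w+x^0(\theta)$, where $A,x^0$ are $C^1$ and $A(\theta)$ is invertible. For almost every $w\in\mathbb R^{3n}$, the following holds: if $\theta$ solves $f_i(\theta,x_i)=0$ for all $i$, then at most $a$ of the $f_i(\theta,\cdot)$ are nonzero polynomials.

*Proof.* At a zero of a nonzero polynomial, some partial derivative, possibly of order zero, vanishes and has a nonzero gradient. An offending pair $(\theta,w)$ therefore lies in one of finitely many sets defined by $a+1$ equations with independent $w$-gradients. Each is a $C^1$ manifold of dimension $3n-1$, so its projection to $\mathbb R^{3n}$ has measure zero. ∎

## 3 Problem Formulation

The vehicle and its IMU are described by

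$$\dot p=v,\qquad \dot v=ge_3+a_I,\qquad \dot R=R[\omega]_\times,\tag{1}$$

$$\omega^y=\omega+b_\omega+n_\omega,\qquad a^y=R^\top a_I+b_a+n_a,\tag{2}$$

where $g>0$, $R\in\mathbb{SO}(3)$, $a_I$ is the specific force, and $n_\omega,n_a$ are noises. The aiding measurement is

$$y=h(t,p,R)+n_y,\qquad h(t,p,R)=\big(C_p(t)p,\ \kappa\|p\|^2,\ R^\top m_I\big).\tag{3}$$

Here $\kappa\in\{0,1\}$, and $m_I$ is the known magnetic field, with $m_I=0$ meaning that there is no magnetometer. The measurement times are described by a Borel measure $\nu$. Lebesgue measure gives continuous outputs, and point masses give samples.

**Assumption 1.** The signals $a_I$ and $\omega$ are bounded, and $\|n_\omega\|,\|n_a\|\le1$. The biases are constant, with $b_\omega\in\mathbb B_{c_\omega}$ and $b_a\in\mathbb B_{c_a}$ for known $c_\omega>0$ and $c_a\ge0$.

**Assumption 2.** The matrix $C_p$ is Borel, bounded and exactly known, and $\sup_t\nu([t,t+1])<\infty$. For some $\delta,\mu_0>0$ and all $t\ge0$, one of the following holds.

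- **(S1) Linear output.** $\kappa=0$, $C_p$ does not depend on the motion, and
$$\int_{[t,t+\delta]}C_p^\top C_p\,d\nu\ge\mu_0I.\tag{4}$$
- **(S2) One bearing.** $\kappa=0$, $C_p(t)=\Pi(p(t))$ and $\nu([t,t+\delta])\ge\mu_0$. The position is bounded and bounded away from the camera at the origin.
- **(S3) One range.** $\kappa=1$, $C_p=0$, $m_I\times e_3\neq0$ and $\nu([t,t+\delta])\ge\mu_0$. The position is bounded.

Cases (S1) and (S2) allow $m_I=0$. For Lebesgue measure, (4) is the excitation condition of (Berkane et al., 2021, Lemma 1). It allows $C_p$ to have rank at most one at all times. In (S2), $C_p$ is formed from the measured bearing, so bearing noise is not covered. In (S3) a magnetometer is needed, because rotating a motion about the vertical through the anchor changes neither the IMU signals nor the range.

We fix a window length $T>T^*$, where

$$T^*=\begin{cases}42\,\delta\,\bar c/\sqrt{\mu_0}&\text{in (S1)},\\ 42\,\delta&\text{in (S2), (S3)},\end{cases}\qquad \bar c:=\sup_t\|C_p\|_{[t,t+\delta]}.$$

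In (S1), one has $\bar c\ge\sqrt{\mu_0}$.

Fix the sensor and the true biases. Let $\mathcal M$ be the set of *motions* $(p,R)$ on $[0,\infty)$ that satisfy the assumptions. We give it the topology of uniform convergence of $(p,a_I,R,\omega)$ on $[0,\infty)$.

Fix any integer $r\ge2$, and call the intervals $[lT/2,(l+1)T/2]$, $l\in\mathbb N$, *cells*. Let $\mathcal W$ be the Banach space of $C^r$ pairs $(u,w):[0,T/2]\to\mathbb R^3\times\mathbb R^3$ whose derivatives of order $0,\dots,r$ vanish at both ends. An *$\epsilon$-dither* places an element of the open $\epsilon$-ball of $\mathcal W$ on each cell, and replaces the motion by

$$\big(p+w,\ R\exp([u]_\times)\big).$$

In (S2) we always take $\epsilon<\inf\|p\|$. A dither is *random* if its pieces are independent, with a common law that charges every nonempty open subset of the ball.

Our goal is to estimate

$$\xi=(p,v,R,b_\omega,b_a)\in\mathcal X:=\mathbb R^6\times\mathbb{SO}(3)\times\mathbb B_{c_\omega}\times\mathbb B_{c_a}\subset\mathbb R^{21}.$$

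## 4 Main Results

### 4.1 Observer Design

Let $t_k=t_0+kT$ and $\mathcal I_k=[t_k,t_{k+1}]$. Between resets, the bias estimates are constant and

$$\dot{\hat p}=\hat v,\qquad \dot{\hat v}=ge_3+\hat R(a^y-\hat b_a),\qquad \dot{\hat R}=\hat R[\omega^y-\hat b_\omega]_\times.\tag{5}$$

Choose probes $\varpi_k\in\mathbb B_{c_\omega}$ such that, for each $\varepsilon>0$, every sufficiently long string of consecutive probes is an $\varepsilon$-net of the ball. For example, map the fractional parts of $k(\sqrt2,\sqrt3,\sqrt5)$ affinely to $[-c_\omega,c_\omega]^3$ and project onto the ball. Kronecker's theorem gives the required property.

On $\mathcal I_k$, run two preintegrators, indexed by $j=0,1$, at the biases $\bar b_0=\hat b_\omega(t_k)$ and $\bar b_1=\varpi_k$:

$$\begin{aligned}
\dot D_0&=D_0[\omega^y-\bar b_j]_\times,\\
\dot D_i&=D_i[\omega^y-\bar b_j]_\times-D_0[e_i]_\times,&&i=1,2,3,\\
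\ddot S_i&=D_i\,[\,a^y,\ -I\,]\in\mathbb R^{3\times4},&&i=0,\dots,3.
\end{aligned}\tag{6}$$

At $t_k$, set $D_0=I$ and all their other states to zero. Consider a candidate $\xi'=(p',v',R',b_\omega',b_a')\in\mathcal X$ for $\xi(t_k)$. With $\vartheta=b_\omega'-\bar b_j$, $\vartheta_0=1$ and $\tau=t-t_k$, define

$$R^\flat=R'\sum_{i=0}^3\vartheta_iD_i,\qquad 
p^\flat=p'+\tau v'+\frac{\tau^2}{2}ge_3+R'\sum_{i=0}^3\vartheta_iS_i\begin{bmatrix}1\\ b_a'\end{bmatrix}.\tag{7}$$

The residual $h(t,p^\flat,R^\flat)-y$ has the form $\Psi_j(t)\mathbf m(\xi')$, where $\mathbf m$ is a fixed vector of monomials and $\Psi_j$ is known. The observer accumulates $W_j=\int_{\mathcal I_k}\Psi_j^\top\Psi_j\,d\nu$. At $t_{k+1}$ it selects a minimizer $(j^\circ,\xi^\circ)$, over $\{0,1\}\times\mathcal X$, of

$$V_j(\xi')=\sqrt{\mathbf m(\xi')^\top W_j\mathbf m(\xi')}+\|b_\omega'-\bar b_j\|^2+\frac{\min\{1,\|\xi'-\hat\xi(t_k)\|^2\}}{k+1}.\tag{8}$$

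It then resets

$$\hat\xi(t_{k+1})=\big(p^\flat,\ \dot p^\flat,\ \mathbf P(R^\flat),\ b_\omega^\circ,\ b_a^\circ\big).\tag{9}$$

Here (7) is evaluated at $(j^\circ,\xi^\circ)$ and $t_{k+1}$, and $\mathbf P$ returns a nearest rotation.

The second term of (8) accounts for the preintegration error. The third limits the damage that an uninformative window can do. The observer stores no past signals and has no gain to tune.

### 4.2 Error Dynamics and Stability Analysis

An *alternative* is a solution $\xi'(\cdot)$ of (1), with values in $\mathcal X$, that has the same noise-free IMU signals as $\xi(\cdot)$. Shift the initial time to $0$. Write the initial discrepancy as $s\zeta$, where $s>0$, $\zeta=(q_0,q_1,\eta,\beta,\alpha)$ is a unit vector, $s\|\eta\|\le\pi$, and

$$p'-p=sq_0,\quad v'-v=sq_1,\quad R'R^\top=e^{s[\eta]_\times},\quad b_\omega-b_\omega'=s\beta,\quad b_a-b_a'=s\alpha.$$

Then $s/2\le\|\xi'(0)-\xi(0)\|\le2s$. The scaled errors $Z=(R'R^\top-I)/s$ and $Q=(p'-p)/s$ satisfy

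$$\begin{aligned}
\dot Z&=E[R\beta]_\times,& Z(0)&=\int_0^1e^{\lambda s[\eta]_\times}[\eta]_\times\,d\lambda,\\
\ddot Q&=Za_I+ER\alpha,& Q(0)&=q_0,\quad\dot Q(0)=q_1,
\end{aligned}\tag{10}$$

where $E:=I+sZ$ is a rotation. These equations remain meaningful at $s=0$, where they give the linearized error. Integrating them forward or backward shows that, for a constant $L$,

$$\|\xi'(t)-\xi(t)\|\le L\|\xi'(t')-\xi(t')\|\quad\text{whenever }|t-t'|\le T.\tag{11}$$

An interval $\mathcal I$ starting at $t$ has *margin* $\mu$ if every alternative satisfies

$$\|h(\cdot,p',R')-h(\cdot,p,R)\|_{\mathcal I}\ge\mu\|\xi'(t)-\xi(t)\|.\tag{12}$$

Let $\mathcal G\subset\mathcal M$ be the set of motions for which all intervals of length $T$ have a common positive margin. Put $\tilde\xi=\xi-\hat\xi$, and measure the noise by

$$\sigma(t)=\sup_{[t_0,t]}\big(\|n_\omega\|+\|n_a\|\big)+\sup_{\mathcal I\subset[t_0,t],\ |\mathcal I|\le T}\|n_y\|_{\mathcal I}.$$

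**Theorem 1.** Consider the observer (5)–(9) under Assumptions 1 and 2, with $T>T^*$.

**(i)** The set $\mathcal G$ is open and dense in $\mathcal M$. For each motion in $\mathcal G$ there are constants $K,N$ such that, for all $t\ge t_0\ge0$ and all $\hat\xi(t_0)\in\mathcal X$,

$$\|\tilde\xi(t)\|\le K\Big(2^{-(t-t_0)/T}\|\tilde\xi(t_0)\|+\sigma(t)\Big).\tag{13}$$

Without noise, whatever the initial error,

$$\|\tilde\xi(t)\|\le K\,2^{-2^i}\qquad\text{for all }i\in\mathbb N,\ t\ge t_{N+i}.\tag{14}$$

**(ii)** Apply a random $\epsilon$-dither to any motion in $\mathcal M$, fix $t_0$, and suppose there is no noise. There is $\lambda>0$ such that, almost surely, $\|\tilde\xi(t)\|\le\exp(-e^{\lambda t})$ after a finite time that does not depend on $\hat\xi(t_0)$.

**(iii)** In case (S1), the same $K$ serves a motion and all its translates $p+z$, $\|z\|\le1$. If (4) fails for all $\delta,\mu_0>0$, no causal estimator satisfies (13) with a common $K$ for any motion and these translates.

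*Proof.* See Appendix A. ∎

The attitude estimate stays on $\mathbb{SO}(3)$, and no initial attitude error is excluded. This is compatible with the topological obstruction for continuous observers because the reset is discontinuous. Part (ii) does not require the dithered motion to belong to $\mathcal G$, and it applies, for instance, to a vehicle that nominally hovers.

### 4.3 Observability Analysis

The next lemma converts excitation of the sensor into a margin against every alternative, near or far.

**Lemma 2.** Let Assumptions 1 and 2 hold, with $T>T^*$.

**(a)** The set $\mathcal G$ is open in $\mathcal M$.

**(b)** For every motion and every $\epsilon>0$, there are $\mu>0$ and finitely many nonempty open subsets of the $\epsilon$-ball of $\mathcal W$ with the following property. Each cell can be assigned one of these sets so that, whenever the piece of an $\epsilon$-dither on that cell lies in the assigned set, every interval of length $T$ containing the cell has margin $\mu$.

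*Proof.* See Appendix B. ∎

#### 4.3.1 Full-Rank Position Measurements

In the setting of (Berkane et al., 2021), no motion has to be excluded if $C_p$ has full rank, even intermittently.

**Lemma 3.** Consider case (S1) with Lebesgue measure, $c_a=0$ and Lipschitz $a_I$. Suppose there are $\tau,c_0>0$ such that every interval of length $T$ contains an interval of length $\tau$ on which $C_p^\top C_p\ge c_0I$ and $\|m_I\times a_I\|\ge c_0$. Then the motion belongs to $\mathcal G$.

*Proof.* See Appendix C. ∎

#### 4.3.2 Rank-Deficient Position Measurements

For general exciting sensors, $\mathcal G$ cannot be replaced by $\mathcal M$.

**Lemma 4.** Let $m_I\times e_3\ne0$, let $\nu$ be Lebesgue measure, and let $b_a=0$. For every $c_\omega>0$ there are a smooth periodic $C_p$ satisfying (4) and two smooth periodic motions with the following properties. They have the same initial attitude and different gyro biases in $\mathbb B_{c_\omega}$. Both satisfy $\inf_t\|m_I\times a_I\|>0$. All their measurements coincide.

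*Proof.* See Appendix D. ∎

Both motions satisfy the hypotheses of Theorem 1 in the arXiv version of (Berkane et al., 2021). That theorem would make one bias estimate converge to two different values, so it cannot hold as stated.

The difficulty lies in the claim that the Riccati bounds $\beta_1I\le P\le\beta_2I$ are independent of the gain $\gamma$. In the notation of that paper, take $x=(z,0,0)$, so that $Ax=0$. Then

$$\gamma^{-1}\frac{d}{dt}\,x^\top P^{-1}x=\|Q^{1/2}C_pz\|^2-x^\top P^{-1}VP^{-1}x.$$

Integrate over any interval and let $\gamma\to\infty$. Bounds independent of $\gamma$ force $C_p^\top C_p\ge cI$ almost everywhere, for some $c>0$. That case is covered by Lemma 3.

## 5 Implementation Aspects

Minimizing (8) is a semialgebraic problem of fixed size, so it can be solved exactly by real algebraic methods (Basu et al., 2006). It is nonconvex and costlier than a Riccati update. When $\kappa=0$, it suffices to choose the cheapest, according to (8), of the following candidates. Each is obtained from a convex problem.

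- For each $R'$ in a fixed finite $\varepsilon$-net of $\mathbb{SO}(3)$, take $j=1$ and $b_\omega'=\varpi_k$. Minimize the first term of (8) over $(p',v',b_a')$.
- Take $j=0$ and write $\xi'(z)=(\hat p+z_1,\hat v+z_2,e^{[z_3]_\times}\hat R,\hat b_\omega+z_4,\hat b_a+z_5)$, using the estimate at $t_k$. Let $\mathbf m_1(z)$ be the affine Taylor polynomial of $\mathbf m(\xi'(z))$ at $0$. Minimize $(\mathbf m_1^\top W_0\mathbf m_1)^{1/2}+\|z\|^2$ subject to the bias bounds.

**Lemma 5.** Let $\kappa=0$. For each motion in $\mathcal G$, the bounds (13) and (14) hold with this rule for all sufficiently small $\varepsilon$.

*Proof.* See Appendix E. ∎

## 6 Conclusion

For bounded specific force and angular velocity, and constant biases with known bounds, a persistently exciting linear position output suffices for global exponential estimation of all fifteen states along an open and dense set of motions. No magnetometer is required. For bounded trajectories, the same holds with one bearing away from the camera, or with one range and a non-vertical magnetic field.

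The constants come from compactness arguments, and the transient may be long when the margin is small. The dithers perturb position and attitude independently, so genericity within the motions of an underactuated vehicle is not established. We have not evaluated the observer numerically.

## Appendix A. Proof of Theorem 1

The letter $L$ denotes constants that depend only on $T$, $m_I$ and the bounds in Assumptions 1 and 2. A bound on $p$ is used only when $\kappa=1$. Let $\varsigma_k=\|\tilde\xi(t_k)\|$, and let $\sigma$ be the noise level at the final time considered.

### A.1 One window

The cost (8) is the minimum of two functions, one for each entry in its last term. The one containing $\|\xi'-\hat\xi(t_k)\|^2$ is coercive. For the other, if $\kappa=0$, the residual is a fixed linear function of $(p',v')$ plus a continuous function of variables in a compact set, so the minimum is attained. If $\kappa=1$, it is coercive, because $\nu$ has at least two support points in the window. Thus a minimizer exists.

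Fix $j$ and a candidate $\xi'$, and let $\xi'(t)$ be the alternative starting from it. Put $D_\vartheta=\sum_{i=1}^3\vartheta_iD_i$. Equations (6) and (7) give $\|D_\vartheta\|\le L\|\vartheta\|$ and

$$\dot R^\flat=R^\flat[\omega^y-b_\omega']_\times+R'D_\vartheta[\vartheta]_\times,\qquad \ddot p^\flat=ge_3+R^\flat(a^y-b_a').$$

Variation of constants yields, on $\mathcal I_k$,

$$\|R^\flat-R'(t)\|+\|p^\flat-p'(t)\|+\|\dot p^\flat-v'(t)\|\le L\rho,\tag{15}$$

where $\rho:=\|\vartheta\|^2+\sup_{\mathcal I_k}(\|n_\omega\|+\|n_a\|)\le L$.

Let $\Delta^\flat=h(t,p^\flat,R^\flat)-h(t,p,R)$ and $\Delta'=h(t,p'(t),R'(t))-h(t,p,R)$. Then

$$\|\Delta'-\Delta^\flat\|\le L\rho\,(1+\|\Delta^\flat\|).$$

For the linear rows, this follows directly from (15). For the range row, also use $\|p^\flat\|\le1+\|p\|^2+\|\Delta^\flat\|$. The first term of (8) equals $\|\Delta^\flat-n_y\|_{\mathcal I_k}$. Since $\rho\le L$, we obtain

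$$\|\Delta'\|_{\mathcal I_k}\le L\big(V_j(\xi')+\sigma\big).\tag{16}$$

For the true candidate, (15) gives $\|\Delta^\flat\|\le L\rho$. Comparing with this candidate for $j=0$ and $j=1$, the selected cost satisfies

$$V^\circ\le L\big(\min\{\varsigma_k^2,\gamma_k\}+\sigma\big),\qquad \gamma_k:=\|b_\omega-\varpi_k\|^2+\frac1{k+1}.\tag{17}$$

The projection $\mathbf P$ at most doubles the distance to any rotation. Hence (9), (11) and (15) give

$$\varsigma_{k+1}\le L\big(\|\xi^\circ-\xi(t_k)\|+V^\circ+\sigma\big).\tag{18}$$

If $\mathcal I_k$ has margin $\mu$, then (12) and (16)–(18) imply

$$\varsigma_{k+1}\le L_0\big(\min\{\varsigma_k^2,\gamma_k\}+\sigma\big),\tag{19}$$

where $L_0\ge1$ depends on $\mu$.

Now suppose there is no noise, but assume no margin. By (17), $(k+1)V^\circ\le L(k+1)\varsigma_k^2$. When this is less than $1$, the last term of (8) gives $\|\xi^\circ-\hat\xi(t_k)\|\le\sqrt{L(k+1)}\,\varsigma_k$. After enlarging $L_0$, (18) yields

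$$L_0(k+1)\varsigma_k\le1\quad\Longrightarrow\quad\varsigma_{k+1}\le L_0(k+1)\varsigma_k.\tag{20}$$

Finally, (5) gives $\|\tilde\xi(t)\|\le L(\varsigma_k+\sigma)$ on $[t_k,t_{k+1})$. It therefore suffices to bound $\varsigma_k$.

### A.2 Proof of (i)

Openness is Lemma 2(a). Every interval of length $T$ contains a cell. Choosing each piece of the dither in its assigned set, Lemma 2(b) gives a motion in $\mathcal G$ at distance $O(\epsilon)$. This proves density.

Fix a motion in $\mathcal G$, and put $\varrho=1/(2L_0)$ and $B=\sup_k\gamma_k$. By the choice of probes, there is $N$ such that any $N$ consecutive indices include one with $\gamma_k\le\varrho^2$.

If $\sigma>\varrho^2$, then (19) gives $\varsigma_{k+1}\le L_0(B/\varrho^2+1)\sigma$, which implies (13).

Suppose $\sigma\le\varrho^2$. At an index with $\gamma_k\le\varrho^2$, we get $\varsigma_{k+1}\le\varrho$. Whenever $\varsigma_k\le\varrho$, we get $\varsigma_{k+1}\le\varsigma_k/2+L_0\sigma\le\varrho$. The latter recursion thus holds for all $k\ge N$. For every $k$, we also have $\varsigma_{k+1}\le\Lambda\varsigma_k+L_0\sigma$ with $\Lambda=L_0\max\{1,\sqrt B\}$. Therefore

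$$\varsigma_k\le(2\Lambda)^N\big(2^{-k}\varsigma_0+2L_0\sigma\big),$$

which proves (13).

Without noise, (19) gives $L_0\varsigma_{k+1}\le(L_0\varsigma_k)^2$. Consequently,

$$N+i\text{ consecutive windows of margin }\mu\text{ leave }L_0\varsigma\le2^{-2^i}.\tag{21}$$

This proves (14).

### A.3 Proof of (ii)

Choose one cell in each $\mathcal I_k$. Call $k$ *good* if the dither on that cell lies in the set assigned by Lemma 2(b). These events are independent. Since there are finitely many assigned sets, their probabilities are at least some $\pi_0\in(0,1)$. The constants $L_0$ and $N$ are uniform over all $\epsilon$-dithers.

Put $x_k=-\log_2(L_0\varsigma_k)$. At a good index, (19) gives $x_{k+1}\ge2x_k$. At any index with $x_k\ge\log_2(k+1)$, (20) gives $x_{k+1}\ge x_k-\log_2(L_0(k+1))$.

Choose $c>0$ with $\pi_0^{c}=2^{-1/2}$, and $C$ with $(1-\pi_0)^C\le e^{-2}$. Almost surely, for all large $k$:

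1. $[k,2k)$ contains $N+\lceil c\log_2k\rceil$ consecutive good indices.
2. $[k,k+C\log k]$ contains a good index.
3. At least $\pi_0k/2$ of the first $k$ indices are good.

These follow from the Borel–Cantelli lemma. For the first, split $[k,2k)$ into disjoint blocks; the failure probability is at most $\exp(-c'\sqrt k/\log k)$ for some $c'>0$. For the second, it is at most $k^{-2}$. For the third, use Hoeffding's inequality.

By the first property and (21), there are arbitrarily large $k$ with $x_k\ge(k/2)^c\ge(\log k)^3$, whatever the initial estimate. Start at such a $k$, and let $k'\ge k$ be the next good index. By the second property, $x$ loses at most $O((\log k)^2)\le x_k/4$ before $k'$, and (20) remains applicable throughout. Hence

$$x_{k'+1}\ge\tfrac32x_k\ge(\log(k'+1))^3.$$

By induction, the lower bound on $x$ is multiplied by $3/2$ at each subsequent good index. The third property then gives $x_k\ge2^{\lambda'k}$ for all large $k$, with a deterministic $\lambda'>0$. This proves (ii).

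### A.4 Proof of (iii)

In (S1), neither the margins nor the constants above change under translation. This gives the first assertion.

Suppose that (4) fails and that an estimator satisfies (13) with a common $K$. Given $\delta,\mu_0>0$, choose $t_0$ and a unit vector $z$ with $\|C_pz\|^2_{[t_0,t_0+\delta]}<\mu_0$. Initialize the estimator at $\xi(t_0)$ and supply noise-free data. By (13), its estimate equals $\xi(t)$.

The translate $p+z$ produces the same data with position noise $-C_pz$. Applying (13) to that motion gives $1\le K(2^{-\delta/T}+\sqrt{\mu_0})$. This is false for large $\delta$ and small $\mu_0$. ∎

## Appendix B. Proof of Lemma 2

### B.1 Records and compactness

Consider intervals of a fixed length, shifted to start at $0$. The *record* of such an interval is $\mathfrak d=(p,R,\nu,M)$, where $dM=C_p^\top C_p\,d\nu$. In (S1) we subtract from $p$ its tangent line at $0$, since only $\ddot p$ matters.

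Convergence of records means uniform convergence of $(p,R)$, with $\ddot p$ and $\dot R$ uniformly bounded, and weak-* convergence of $(\nu,M)$. By the Arzelà–Ascoli and Banach–Alaoglu theorems, the records of one motion have a compact metrizable closure $\mathfrak D$. Lower bounds on the measures of closed subintervals pass to the limit. In (S2), limit records still satisfy $dM=\Pi(p)\,d\nu$.

Let $\mathcal Z\subset[0,\infty)\times\mathbb S^{14}$ be the closure of the set of pairs $(s,\zeta)$ arising from alternatives. It does not depend on the interval. The squared left side of (12), divided by $s^2$, is

$$\mathcal J(\mathfrak d,s,\zeta)=\int Q^\top dM\,Q+\int\Big(\kappa\big(2p^\top Q+s\|Q\|^2\big)^2+\|Z^\top m_I\|^2\Big)d\nu.$$

This function is jointly continuous, including at $s=0$. Indeed, along a convergent sequence $a_I$ converges weak-*, so (10) gives uniform convergence of $Z$ and $Q$.

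On $\mathcal Z$, the matrix $Z(t)$ is either skew-symmetric or a multiple of $E(t)-I$. Therefore:

**(P)** $Z(t)$ has rank $0$ or $2$, $\ker Z(t)=\ker Z(t)^\top$, and $Z(0)=0$ only if $\eta=0$.

Call a record *regular* if $\mathcal J>0$ on $\mathcal Z$. We claim:

**(Q)** If $\mathfrak d$ is regular and $\mathfrak d_l\to\mathfrak d$, then $\liminf_l\inf_{\mathcal Z}\mathcal J(\mathfrak d_l,\cdot)>0$.

Otherwise, along a subsequence, $\mathcal J(\mathfrak d_l,s_l,\zeta_l)\to0$ and $\zeta_l\to\zeta$. If $s_l$ has a bounded subsequence, continuity gives a contradiction. If $s_l\to\infty$, then $\zeta=(q_0,q_1,0,0,0)$, $Z_l\to0$ and $Q_l\to q_0+tq_1$ uniformly. For $\kappa=0$, this gives $\mathcal J(\mathfrak d,1,\zeta)=0$, contrary to regularity. For $\kappa=1$, dividing by $s_l^2$ gives $\int\|q_0+tq_1\|^4d\nu=0$. This is impossible because $\nu$ has two support points.

### B.2 Proof of (a)

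Take a motion in $\mathcal G$ and records of length $T$. By continuity, all records in $\mathfrak D$ are regular. Suppose motions outside $\mathcal G$ converge to the given motion. In the $l$th one, choose an interval that does not have margin $1/l$. Along a subsequence, the corresponding records of the given motion converge in $\mathfrak D$. The chosen records have the same limit, which contradicts (Q).

### B.3 Every record can be made regular

Now use records of length $T_0=T/2$, and fix $\mathfrak d\in\mathfrak D$. We construct an arbitrarily small $(u,w)\in\mathcal W$ that makes it regular. After each step, $p$ and $R$ denote the perturbed functions. In (S2), $M$ is updated with $p$.

**Step 1: extracting 21 scalar constraints.** Since $T_0>21\delta$, there are 21 disjoint closed intervals of length $\delta$ in $(0,T_0)$. We choose one time in each, $\tau_1<\dots<\tau_{21}$, and put $\tau_0=0$.

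In (S2) and (S3), choose the $\tau_i$ in the support of $\nu$.

In (S1), write $dM=H\,d(\operatorname{tr}M)$. The continuous functions $Q$ with $\int Q^\top dM\,Q=0$ form a separable space. Hence, outside one $\operatorname{tr}M$-null set, $H(t)Q(t)=0$ for all of them. On each of our intervals, the ranges of $H(t)$ outside this null set span $\mathbb R^3$, by (4). We can therefore choose $\tau_i$ and $c_i\in\operatorname{range}H(\tau_i)$ so that each of the seven consecutive triples of the $c_i$ is a basis.

For every subsequent perturbation, $\mathcal J=0$ implies

$$F_i(s,p(\tau_i),Q(\tau_i))=0,\qquad i=1,\dots,21,\tag{22}$$

where

$$F_i(s,x,Q)=\begin{cases}c_i^\top Q&\text{in (S1)},\\ \|x\times Q\|^2&\text{in (S2)},\\ 2x^\top Q+s\|Q\|^2&\text{in (S3)}.\end{cases}$$

**Step 2: perturbing the attitude.** Let $\Gamma(t)=\int_0^t(t-t')R(t')\,dt'$. We arrange two properties.

- **(R1)** In (S1), $\int U^\top dM\,U>0$ for $U=U_0+tU_1+\Gamma(t)\alpha$ whenever $(U_0,U_1,\alpha)\neq0$. In (S2) and (S3), the third divided difference of $\Gamma$ at any four of $\tau_1,\dots,\tau_{21}$ is invertible.
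- **(R2)** For $\beta\ne0$, the vector $R(t)\beta$ is nonconstant on each gap $(\tau_{i-1},\tau_i)$.

Property (R1) reads $P(\Gamma)\neq0$, where $P$ is a Gram determinant or a product of determinants. In both cases $P$ is continuous in the uniform norm. We first find a function $f$ with values in $[0,1]$ such that $P(\Gamma)\neq0$ when $R$ is replaced by $fI$.

In (S2) and (S3), take $f=t/T_0$. All the third divided differences then equal $I/(6T_0)$.

In (S1), put $\ell=4\delta\bar c/\sqrt{\mu_0}$, so that $T_0>\ell+2\delta$. For $U=U_0+tU_1$ and an actual record, (4) gives

$$\|C_pU\|_{[a,a+\delta]}\ge\sqrt{\mu_0}\,\|U(a)\|-\bar c\,\delta\|U_1\|.$$

Apply this at $a=0$ and $a=\ell$, and use $\ell\|U_1\|\le\|U(0)\|+\|U(\ell)\|$. We obtain

$$\max\{2\|U_0\|,\ \ell\|U_1\|\}\le\frac4{\sqrt{\mu_0}}\Big(\int_{[0,\ell+\delta]}U^\top dM\,U\Big)^{1/2}.$$

This inequality passes to limit records. Take $f=0$ on $[0,\ell+\delta]$ and $f=1$ afterwards. If the integral in (R1) vanishes, the first part of the interval gives $U_0=U_1=0$. Then (4) on $[T_0-\delta,T_0]$ gives $\alpha=0$.

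The four diagonal rotations include $I$ and sum to zero. Thus $fI$ is a weak-* limit of step functions taking these four values. Some such step function therefore has $P\ne0$. Write it as $R\exp([u]_\times)$ with $u$ bounded and measurable, and approximate $u$ in $L^1$ by $u_0\in C_c^\infty(0,T_0)$, keeping $P\neq0$.

Along $R\exp(\lambda[u_0]_\times)$, the value of $P$ is real analytic in $\lambda$ and nonzero at $\lambda=1$. It is therefore nonzero for arbitrarily small $\lambda$. This gives (R1).

Finally, choose three times $t',t'',t'''$ in each gap. An arbitrarily small further change of $u$ ensures that $R(t')^\top R(t'')$ and $R(t')^\top R(t''')$ have no common nonzero fixed vector. This gives (R2) and preserves (R1).

**Step 3: excluding $\beta=0$.** If $\beta=0$, then $Z$ and $E$ are constant, and (10) integrates to

$$Q=Zp+U,\qquad U(t)=U_0+tU_1-\tfrac12t^2gZe_3+E\,\Gamma(t)\alpha.$$

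Regard $\theta=(s,\eta,\alpha,U_0,U_1)\in\mathbb R^{13}$ as a free parameter. The constraints (22) become $f_i(\theta,p(\tau_i))=0$, where

$$f_i(\theta,x)=F_i\big(s,x,Zx+U(\tau_i)\big).$$

By Lemma 1, an arbitrarily small change of the 21 points $p(\tau_i)$ ensures that, at every solution $\theta$, at least eight of the $f_i(\theta,\cdot)$ vanish identically. We also arrange $p(\tau_i)\ne0$, and realize the change with smooth bumps. Suppose now that $\mathcal J=0$ at a point of $\mathcal Z$ with $\beta=0$.

In (S1), $c_i^\top Z=0$ for eight indices. Two of them belong to the same triple, so $Z$ has rank at most one. By (P), $Z=0$. Then $E=I$ and $Q=U_0+tU_1+\Gamma\alpha$, and (R1) gives $\alpha=0$ and $Q\equiv0$.

In (S2), $f_i\equiv0$ means $x\times(Zx+U(\tau_i))\equiv0$. Hence $U(\tau_i)=0$ and $Z$ is a multiple of $I$, so $Z=0$ by (P). In (S3), the linear part of $f_i$ is $2(Ex)^\top U(\tau_i)$, so again $U(\tau_i)=0$.

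In these last two cases, take the third divided difference of $U$ at four of its zeros. By (R1), $\alpha=0$. Then $U$ is a quadratic with four zeros, so $U\equiv0$ and $Ze_3=0$. In (S3), $\mathcal J=0$ also gives $Z^\top m_I=0$. Since $m_I\times e_3\ne0$, (P) gives $Z=0$.

In every case $Z=0$, $\alpha=0$ and $Q\equiv0$. Thus $\zeta=0$, a contradiction. This argument depends on $p$ only through the points $p(\tau_i)$.

**Step 4: excluding $\beta\neq0$.** Let $\mathcal W_0$ be the Banach space of position dithers $w$ that vanish at every $\tau_i$. They preserve Steps 1–3 and do not affect $Z$. They change $Q(\tau_i)$ by

$$\int_0^{\tau_i}(\tau_i-t)Z(t)\ddot w(t)\,dt.\tag{23}$$

We claim that, for every $(s,\zeta)\in\mathbb R^{16}$ with $\beta\ne0$, these changes define a map from $\mathcal W_0$ onto $\mathbb R^{63}$. A dither supported in the $i$th gap does not affect earlier times. It therefore suffices to show that such dithers move $Q(\tau_i)$ in all directions.

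Suppose that $x\ne0$ is orthogonal to (23) for all $w\in C_c^\infty(\tau_{i-1},\tau_i)$. Then $(\tau_i-t)Z^\top x$ has zero distributional second derivative on the gap. It is affine and vanishes at $\tau_i$, so $Z^\top x$ is constant there. Consequently $E^\top x=x+sZ^\top x$ is a nonzero constant. By (10),

$$0=\dot Z^\top x=-(R\beta)\times E^\top x.$$

The continuous vector $R\beta$ has constant norm and stays on a fixed line, so it is constant. This contradicts (R2) and proves the claim.

Cover $\{\beta\neq0\}\subset\mathbb R^{16}$ by countably many closed balls. Choose them so that, near each ball, the map (23) is bijective on one fixed 63-dimensional subspace of $\mathcal W_0$.

Fix one ball. Each $F_i(s,p(\tau_i),\cdot)$ is a nonzero polynomial, and $21>16$. Apply Lemma 1 on each translate of the chosen subspace. It shows that the set of $w$ for which (22) has no solution in the ball is dense in $\mathcal W_0$. This set is also open, since the ball is compact.

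By Baire's theorem, some arbitrarily small $w$ works for all the balls at once. Together with Step 3, this makes the record regular.

### B.4 Proof of (b)

For each $\mathfrak d\in\mathfrak D$, choose $(u,w)$ in the $\epsilon$-ball that makes it regular. The perturbed record depends continuously on $(\mathfrak d,u,w)$. By (Q), $\inf_{\mathcal Z}\mathcal J$ has a positive lower bound on the product of a neighborhood of $\mathfrak d$ and an open neighborhood of $(u,w)$.

Finitely many of the first neighborhoods cover $\mathfrak D$. Assign to each cell the second neighborhood associated with one that contains its record. The smallest of the finitely many lower bounds gives a common margin on the cells. By (11), this gives a common margin on all intervals of length $T$ that contain them. ∎

## Appendix C. Proof of Lemma 3

Let $\mathfrak D$ be the closure of the records of the specified intervals of length $\tau$. Since $a_I$ is Lipschitz, every limit record satisfies $\|m_I\times a_I\|\ge c_0$ and $dM\ge c_0I\,dt$. Also, $\alpha=0$ on $\mathcal Z$.

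If $\mathcal J=0$, then $Q\equiv0$ and $Z^\top m_I\equiv0$. Equation (10) gives $Za_I\equiv0$, so $Z\equiv0$ by (P). Hence $\eta=\beta=0$ and $\zeta=0$, a contradiction. All records are therefore regular. Compactness, (Q) and (11) give a common margin. ∎

## Appendix D. Proof of Lemma 4

Let $m=m_I/\|m_I\|$. Identify the plane $m^\perp$ with $\mathbb C$, so that rotation about $m$ by $\phi$ is multiplication by $e^{i\phi}$. Let $G\ne0$ be the projection of $-ge_3$ on this plane. Take $0<\Omega\le2c_\omega$ and $\chi=e^{i\Omega t}$. Define two motions in this plane by

$$\begin{aligned}
p&=G\Omega^{-2}\big(-\chi-\chi^{-1}+\tfrac14\chi^{-2}\big),& R&=I,& b_\omega&=\tfrac12\Omega m,\\
p'&=G\Omega^{-2}\big(-\chi+\chi^{-1}-\tfrac14\chi^{2}\big),& R'&=e^{\Omega t[m]_\times},& b_\omega'&=-\tfrac12\Omega m.
\end{aligned}$$

Their gyro and magnetometer readings agree. Their specific forces have the same component along $m$, and their planar components are

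$$a_\perp=G(1+\chi+\chi^{-1}-\chi^{-2}),\qquad a_\perp'=G(1+\chi-\chi^{-1}+\chi^2)=\chi\,a_\perp.$$

Thus the accelerometer readings agree too. Moreover,

$$|a_\perp'|=|a_\perp|=2|G|\,\big|\cos(\Omega t/2)+i\sin(3\Omega t/2)\big|,$$

which is periodic and never zero.

The difference

$$q=p'-p=G\Omega^{-2}\big(2\chi^{-1}-\tfrac14(\chi^2+\chi^{-2})\big)$$

never vanishes. Its values at $t=0$ and $t=\pi/(2\Omega)$ are not collinear. Hence the prescribed matrix $C_p(t)=\Pi(q(t))$ is smooth and periodic, and satisfies (4) with $\delta=2\pi/\Omega$. Finally, $C_pq=0$, so the position outputs agree. ∎

## Appendix E. Proof of Lemma 5

Inequalities (16) and (18) hold for any selected candidate. We only need a replacement for (17).

In the first family, compare with the candidate that has the true $(p,v,b_a)$ and an attitude within $\varepsilon$ of the true one. By (11) and (15), some member of the family has cost at most $L(\gamma_k'+\sigma)$, where

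$$\gamma_k'=\varepsilon+\|b_\omega-\varpi_k\|+\frac1{k+1}.$$

For the second rule, the residual has bounded second derivatives in $z$ on the convex feasible set. Its linearization error is therefore at most $L\|z\|^2$. The true state corresponds to a feasible $z$ with $\|z\|\le2\varsigma_k$, so the convex optimum is at most $L(\varsigma_k^2+\sigma)$. At the optimizer, $V_0$ is at most $L$ times that optimum.

Thus (17) and (19) hold with $\gamma_k'$ in place of $\gamma_k$, and with $L_0$ independent of $\varepsilon$. For $\varepsilon\le\varrho^2/2$, the argument of Appendix A.2 applies unchanged. ∎
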